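\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}

\title{Optimal polarization configurations on the ball\\ via tight spherical designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For slowly decaying potentials, the polarization of the unit ball in $\R^n$ is maximized by placing all $N$ points at the centre. This ceases to be true beyond $s=n-2$ for Riesz potentials $x^{-s}$ and beyond $a=n/2$ for Gaussians $e^{-ax^2}$. We solve the problem exactly on an interval beyond each threshold whenever $N>n$ is the size of a known tight spherical design: every optimal configuration is a scaled copy of that design. This covers all regular polygons, simplices and cross-polytopes, the icosahedron, the $240$ roots of $E_8$ and the $196560$ minimal vectors of the Leech lattice. The same designs are the unique solutions of the classical polarization problem on the sphere for all sufficiently wide Gaussians. Moreover, we solve the problem on the ball for $N=n+1$ and every completely monotonic potential, and on the disc for each $a\le 2$ and all large $N$.
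\end{abstract}

\noindent\textbf{Keywords:} maximal polarization, potentials, tight spherical designs, $E_8$, Leech lattice

\noindent\textbf{MSC Classification:} 31C20, 05B30, 52A40

\section{Introduction}

Imagine a round room that is lit by $N$ identical lamps and judged by its worst-lit spot. If light fades slowly with distance, nothing beats hanging all lamps at the centre. If it fades a little faster, the lamps have to move apart. This paper is about where they go.

To make this precise, let $A\subset\R^n$ be compact, $n\ge2$, and let $f$ be a decreasing function. A \emph{configuration} is a multiset $C$ of $N$ points in $\R^n$. Its potential, its polarization and the maximal polarization of $A$ are
\begin{equation}\label{eq:problem}
U(p,C)=\sum_{c\in C}f(|p-c|),\qquad P_A(C)=\min_{p\in A}U(p,C),\qquad \mathcal P_f(A)=\max_C P_A(C).
\end{equation}
Points attaining the minimum are \emph{darkest points}, and configurations attaining the maximum are \emph{optimal}. Optimal configurations exist by upper semicontinuity, and they lie in $\conv A$ (cf.\ \cite[Prop.~1.7]{HPS}, \cite[Thm.~2.1]{RSZ}). For a ball, \eqref{eq:problem} therefore agrees with the \emph{constrained} problem, in which $C\subset A$ is required.

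The monograph \cite[Ch.~14]{BHS} surveys the subject. Exact solutions are rare. The constrained problem has been solved on the circle for all $N$ and a wide class of potentials (\cite{ABE}, \cite{HKS}), and on the sphere in $\R^n$ for $N\le n+1$ (\cite{Bsimplex}). The cross-polytope is known to be best among centred configurations (\cite{BDHSS1}, \cite{Bcross}). For the icosahedron, the $E_8$ roots and the Leech vectors the darkest points have been located (\cite{Bmin}, \cite{BDHSS2}), but those results do not compare them with arbitrary competitors. On the ball, the only optimal configuration we know of in the literature is the \emph{collapsed} one, consisting of $N$ copies of the origin. It is optimal for $N\le n$, and for Riesz potentials with $s\le n-2$ (\cite{ES}, \cite{HPS}). Rolfes, Sch\"uler and Zimmermann \cite{RSZ} bound \eqref{eq:problem} by mixed-integer programs and relate optimal configurations to their darkest points. They point to the collapse on the ball, and they ask for proofs of optimality on such simple sets which make use of the darkest points. We give such proofs.

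\bigskip

From now on $B$ is the closed unit ball, $S$ is the unit sphere, and $A$ is either of the two. We call $f(x)=g(x^2)$ \emph{admissible} if $(-1)^kg^{(k)}>0$ on $(0,\infty)$ for all $k\ge1$; the value $f(0)$ is the limit, which may be $+\infty$. This includes all nonconstant completely monotonic functions of squared distance (cf.\ \cite{CK}), in particular the Gaussians $e^{-ax^2}$ and the Riesz potentials $x^{-s}$. We write $f_i\to f$ if $g_i\to g$ locally uniformly on $(0,\infty)$ with all derivatives. Increasing affine changes of $f$ do not affect the optimal configurations, so $-\log x=\lim_{s\to0}(x^{-s}-1)/s$ counts as the Riesz potential with $s=0$.

\bigskip

In Section \ref{sec:collapse} we locate the end of the collapse and derive necessary conditions for optimality just beyond it. Theorem \ref{thm:designs} shows for all large $N$ that, as $a$ decreases to $n/2$, the rescaled optimal configurations approach spherical designs of the highest possible strength.

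Section \ref{sec:designs} contains the main result, Theorem \ref{thm:main}. Let $X$ be any of the tight designs in Table \ref{tab:designs} and $N=|X|$. Then there is an $\eps>0$ such that for $n-2<s<n-2+\eps$, and for $n/2<a<n/2+\eps$, every optimal configuration is exactly a scaled and rotated copy of $X$. Corollary \ref{cor:sphere} shows that $X$ also solves the constrained problem on $S$ for all small $a$. The proof does not provide a value of $\eps$.

In Section \ref{sec:far} we move away from the thresholds. Theorem \ref{thm:simplex} settles the case $N=n+1$ for every admissible potential, and Theorem \ref{thm:disc} settles the disc for each $a\le2$ and all large $N$.

\section{Collapse and necessary conditions}\label{sec:collapse}

In this section we study optimal configurations close to the origin. We first observe that for these the ball and the sphere pose the same problem; compare \cite[Thm.~2.5]{RSZ}.

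\begin{lemma}\label{lem:boundary}
Let $C\subset rB$. Outside of $rB$, the potential $U(\cdot,C)$ is nonincreasing along every ray from the origin. If $r\le1/3$, then $P_B(C)=P_S(C)$.
\end{lemma}
\begin{proof}
If $|p|\ge r$, then $p^\top(p-c)\ge0$ for all $c\in C$, so no distance decreases as $p$ moves outwards. If $|p|\le r\le1/3$, then $|p-c|\le2r\le1-r\le|q-c|$ for all $q\in S$.
\end{proof}

Integrals over $S$ and the inner product $\langle\cdot,\cdot\rangle$ of $L^2(S)$ refer to the uniform probability measure, and $\nabla_S$ is the tangential gradient. Let $\cH_k$ be the space of homogeneous harmonic polynomials of degree $k$. Let $K_k(x,p)$ be its reproducing kernel, so that $Y(x)=\langle Y,K_k(x,\cdot)\rangle$ for $Y\in\cH_k$ and $x\in\R^n$.

\begin{definition}
A configuration $C\subset\R^n$ is \emph{$t$-balanced} if $\sum_{c\in C}K_k(c,\cdot)=0$ for $1\le k\le t$. A $t$-balanced configuration contained in $S$ is a \emph{spherical $t$-design}.
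\end{definition}

Thus a spherical $t$-design averages polynomials of degree at most $t$ exactly.

Fix $t\ge2$, and let $|c|\le1/3$ and $p\in S$. We apply Taylor's formula of order $t$ to $g$ at $1+|c|^2$ with increment $-2c^\top p$. Each power $(c^\top p)^j$ is a combination of the functions $|c|^{2l}K_{j-2l}(c,p)$, with a positive coefficient for $l=0$. Hence
\begin{equation}\label{eq:expansion}
f(|p-c|)=\sum_{k=0}^t h_k(|c|^2)K_k(c,p)+E(c,p).
\end{equation}
Here $h_k$ is smooth and $h_k(0)$ is a positive multiple of $(-1)^kg^{(k)}(1)>0$. The remainder $E$ is $(c^\top p)^{t+1}$ times a smooth function of $|c|^2$ and $c^\top p$. In particular, for small $\rho$,
\begin{equation}\label{eq:remainder}
(y,p)\mapsto E(\rho y,p)\quad\text{has $C^2$-norm } O(\rho^{t+1})\text{ on }2B\times S.
\end{equation}
Along a sequence $f_i\to f$ of admissible potentials the bound \eqref{eq:remainder} is uniform, and the $h_k$ converge with their derivatives.

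\begin{proposition}\label{prop:threshold}
Let $N\ge n+1$.
\begin{enumerate}
\item The collapsed configuration is the only optimal one for Gaussians with $a\le n/2$ and for Riesz potentials with $0\le s\le n-2$. It is not optimal for $a>n/2$ or $s>n-2$.
\item Let $f_i\to f$ be admissible, and suppose that only the collapsed configuration is optimal for $f$. Then optimal configurations for $f_i$ converge to the collapsed one.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The collapse for Riesz potentials is \cite[Prop.~2.2]{HPS}, which extends \cite{ES}. For a Gaussian and $w=|c|^2$ we have
\begin{equation}\label{eq:mean}
\int_S e^{-a|p-c|^2}\,dp=e^{-a(1+w)}\sum_{j\ge0}\frac{(2a^2w)^j}{j!\,n(n+2)\cdots(n+2j-2)}.
\end{equation}
For $w>0$ the sum is smaller than $e^{2a^2w/n}$. If $a\le n/2$ and $C$ is not collapsed, the mean of $U(\cdot,C)$ over $S$ is therefore smaller than $Nf(1)$, the polarization of the collapsed configuration.

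Conversely, take a centred regular simplex of small circumradius $r$ and leave the other points at the origin. This configuration is $2$-balanced. By Lemma \ref{lem:boundary} and \eqref{eq:expansion}, its polarization is
\[
Nf(1)+(n+1)\Big(g'(1)+\frac2ng''(1)\Big)r^2+O(r^3).
\]
The coefficient of $r^2$ is positive for $a>n/2$ and for $s>n-2$.

2. The configurations lie in $B$ and have polarization at least $Nf_i(1)$. An accumulation point $C$ thus satisfies $U(p,C)\ge Nf(1)$ on $A\setminus C$, and hence on $A$. So $C$ is optimal for $f$.
\end{proof}

If $C\subset\frac13B$ is optimal and $X\subset S$ has $N$ points, then Lemma \ref{lem:boundary} gives
\begin{equation}\label{eq:beats}
P_S(C)\ge P_S(|c|X)\qquad\text{for all }c\in C.
\end{equation}
When $X$ is a design, this alone restricts the shape of $C$. In arguments along a sequence we drop the index $i$, and implied constants do not depend on it.

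\begin{lemma}\label{lem:limit}
Let $X$ be a spherical $t$-design with $N$ points and let $f_i\to f$ be admissible. Let $C_i$ satisfy \eqref{eq:beats} for $f_i$, and suppose that $\rho_i=\max_{c\in C_i}|c|$ is positive and tends to $0$. Then $U(\cdot,C)-P_S(C)$ has $C^2$-norm $O(\rho^{t+1})$ on $S$, and every accumulation point of $C/\rho$ is $t$-balanced.
\end{lemma}
\begin{proof}
By \eqref{eq:expansion} we have on $S$
\begin{equation}\label{eq:U}
U(\cdot,C)=\sum_{c}h_0(|c|^2)+\sum_{k=1}^t\rho^kF_k+\sum_cE(c,\cdot),\qquad F_k=\sum_ch_k(|c|^2)K_k(c/\rho,\cdot)\in\cH_k.
\end{equation}
For the configuration $|c|X$ the middle sum vanishes. So \eqref{eq:beats} gives $P_S(C)\ge Nh_0(|c|^2)-O(\rho^{t+1})$ for every $c\in C$. Averaging over $c$, we find that $\sum_k\rho^kF_k\ge-O(\rho^{t+1})$ on $S$. This polynomial has mean zero, so its $L^1$-norm is $O(\rho^{t+1})$. All norms on $\cH_1\oplus\dots\oplus\cH_t$ are equivalent, and hence $F_k=O(\rho^{t+1-k})$.

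Together with \eqref{eq:remainder} this proves the first claim. The second follows because $F_k\to0$ while all the weights $h_k(|c|^2)$ tend to the same positive number.
\end{proof}

For Gaussians the points are, in addition, forced onto a common sphere. The hypothesis of the next theorem holds for all sufficiently large $N$ by \cite{SZ}.

\begin{theorem}\label{thm:designs}
Let $t$ be the largest strength of a spherical design with $N$ points in $\R^n$, and suppose that $t\ge4$. For $a>n/2$ let $C_a$ be optimal for $e^{-ax^2}$. Then every accumulation point of $C_a/\max_{c\in C_a}|c|$ as $a\downarrow n/2$ is a spherical $t$-design.
\end{theorem}
\begin{proof}
Let $X$ be a $t$-design with $N$ points. By Proposition \ref{prop:threshold} and Lemma \ref{lem:limit} the accumulation points are $t$-balanced. It remains to show that they lie on $S$.

For $a=n/2$, the function \eqref{eq:mean} equals $e^{-a}(1-a^2w^2/(n+2)+O(w^3))$. It differs from $h_0(w)$ by $O(w^{5/2})$. Thus $h_0''\le-2\kappa$ near $0$ for some $\kappa>0$ and all $a$ near $n/2$. Let $\bar w$ be the mean of the numbers $|c|^2$. Then
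\[
Nh_0(\bar w)-O(\rho^{t+1})\le P_S(\sqrt{\bar w}X)\le\int_SU(p,C)\,dp\le Nh_0(\bar w)-\kappa\sum_c(|c|^2-\bar w)^2+O(\rho^{t+1}).
\]
Hence $|c|^2=\bar w+o(\rho^2)$ for all $c\in C$.
\end{proof}

\section{A design approach to polarization}\label{sec:designs}

We now pass from limits to exact solutions. Knowing that an optimal configuration is close to a design is not enough, because the potential of the design varies by only $O(\rho^{t+1})$ over $S$, and a tiny deformation could conceivably raise its minimum. We will show that each nontrivial deformation changes the values or slopes of the potential at the darkest points at a lower order in $\rho$, and that this costs more than the deformation can gain.

\subsection{Tight Designs}\label{subsec:tight}

Put $d=\lfloor t/2\rfloor$ and $m=t-d$. Delsarte, Goethals and Seidel \cite{DGS} showed that a spherical $t$-design has at least $\binom{n+d-1}{d}+\binom{n+d-2}{d-1}$ points if $t$ is even, and at least $2\binom{n+d-1}{d}$ points if $t$ is odd. A design $X$ attaining this bound is \emph{tight}. It then has the following properties \cite{DGS}.
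\begin{itemize}
\item[(T1)] Exactly $d$ inner products $\alpha_1,\dots,\alpha_d\in(-1,1)$ occur in $X$. If $t$ is odd, then $X=-X$. If $t$ is even, then $X$ contains no antipodal pair.
\item[(T2)] If $t$ is even, every function on $X$ is the restriction of a polynomial of degree at most $d$. If $t$ is odd, this holds for every function of parity $(-1)^d$.
\item[(T3)] If $n\ge3$ and $x\in X$, each set $\{y\in X:x^\top y=\alpha_l\}$ is an $(m+1)$-design in the sphere $\{y\in S:x^\top y=\alpha_l\}$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccll}
\toprule
$X$ & $n$ & $N$ & $t$ & group $G$ & stabilizer $G_x$\\
\midrule
regular polygon & $2$ & $\ge3$ & $N-1$ & $W(I_2(N))$ & $W(A_1)$\\
regular simplex & $n$ & $n+1$ & $2$ & $W(A_n)$ & $W(A_{n-1})$\\
cross-polytope & $n$ & $2n$ & $3$ & $W(B_n)$ & $W(B_{n-1})$\\
icosahedron & $3$ & $12$ & $5$ & $W(H_3)$ & $W(I_2(5))$\\
Schl\"afli configuration & $6$ & $27$ & $4$ & $W(E_6)$ & $W(D_5)$\\
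$28$ equiangular lines & $7$ & $56$ & $5$ & $W(E_7)$ & $W(E_6)$\\
$E_8$ roots & $8$ & $240$ & $7$ & $W(E_8)$ & $W(E_7)$\\
McLaughlin configuration & $22$ & $275$ & $4$ & $McL$ & $U_4(3)$\\
$276$ equiangular lines & $23$ & $552$ & $5$ & $2\times Co_3$ & $McL{:}2$\\
Leech kissing section & $23$ & $4600$ & $7$ & $2\times Co_2$ & $U_6(2){:}2$\\
Leech minimal vectors & $24$ & $196560$ & $11$ & $Co_0$ & $Co_2$\\
\bottomrule
\end{tabular}
\caption{The known tight spherical designs of strength $t\ge2$.}
\label{tab:designs}
\end{table}

For the rest of this section $X$ is one of the designs in Table \ref{tab:designs}. We set
\[
\varphi(u)=(1+u)^{t-2d}\prod_{l=1}^d(u-\alpha_l)^2,\qquad Q=\sum_{x\in X}K_{t+1}(x,\cdot).
\]
The polynomial $\varphi$ has degree $t$ and is nonnegative on $[-1,1]$. For $x\in X$, the polynomial $(1-x^\top p)\varphi(x^\top p)$ vanishes on $X$ and has positive mean. So $X$ is not a $(t+1)$-design, that is, $Q\neq0$. We use three further known facts.
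\begin{itemize}
\item[(X1)] Every spherical $t$-design with $N$ points in $\R^n$ is congruent to $X$ (see \cite{BS} and the references for Table~1 of \cite{CK}).
\item[(X2)] There is a point $z\in S$ which minimizes $p\mapsto\sum_{x\in X}h(x^\top p)$ over $S$ for every smooth $h$ on $[-1,1]$ with $h^{(k)}\ge0$ for all $k\ge1$ (\cite{BDHSS2}, see also \cite{Bmin}). For a polygon $z$ is the midpoint of an arc between neighbouring vertices, and for a simplex it is the antipode of a vertex.
\item[(X3)] The group $G$ is transitive on $X$, and $G_x$ fixes no nonzero vector orthogonal to $x$. The $G$-invariant elements of $\cH_1\oplus\dots\oplus\cH_{t+1}$ are the multiples of $Q$.
\end{itemize}

Let us indicate how (X3) is read off from standard tables. In the first seven rows $G$ is a reflection group, $G_x$ is a reflection group of rank $n-1$, and the degrees of the basic invariants of $G$ are $2$, $t+1$ and numbers larger than $t+1$ \cite[\S3.7]{Hum}. In the last four rows $G_x$ acts irreducibly on $x^\perp$, and the character tables \cite{Atlas} give the following decompositions into absolutely irreducible modules:
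\begin{gather*}
McL:\ \cH_2=252,\ \ \cH_3=252+1750;\qquad Co_3:\ \cH_3=253+2024;\\
Co_2:\ \cH_4=2024+12650;\qquad Co_0:\ \cH_6=80730+376740.
\end{gather*}
On $S$, the products of elements of $\cH_j$ and $\cH_k$ span $\cH_{|j-k|}\oplus\cH_{|j-k|+2}\oplus\dots\oplus\cH_{j+k}$. The invariants in this sum therefore embed into the invariant bilinear forms on $\cH_j\times\cH_k$. For $McL$ take $(j,k)=(2,2)$ and $(2,3)$. For the other three groups take $j=k=d+1$ and use $-I\in G$. In each case there is only room for the constants and $Q$.

Let $Z=Gz$. By (X2), the points of $Z$ are darkest points of $rX$ on $S$ for every admissible potential and all $r<1$. Taking $h(u)=(1+u)^{t+1}$ shows that $z$ minimizes $Q$, so $\theta=Q(z)/\langle Q,Q\rangle$ is negative. By (X3), every polynomial $F$ of degree at most $t+1$ satisfies
\begin{equation}\label{eq:quadrature}
\sum_{x\in X}F(x)=N\int_SF+\langle Q,F\rangle,\qquad \avg_{p\in Z}F(p)=\int_SF+\theta\langle Q,F\rangle.
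\end{equation}
In particular $Z$ is a $t$-design. In degree $t+1$ the quadrature errors of $X$ and $Z$ are proportional, and this will let us transfer information from the darkest points to the lamps.

Lemma \ref{lem:limit} yields balanced configurations which need not lie on a sphere. The next lemma closes this gap by combining the counting argument of \cite{DGS} with the maximum principle.

\begin{lemma}\label{lem:maximum}
Let $C\subset B$ be a $t$-balanced configuration of $N=|X|$ points which contains a point $c_0\in S$. Then $C=RX$ for some $R\in O(n)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the harmonic polynomial of degree $t$ which equals $\varphi(c_0^\top p)$ on $S$. It is nonnegative on $B$ and positive in the interior. For $x\in X$, (T1) and the design property give
\[
N\Phi(0)=N\int_S\varphi(x^\top p)\,dp=\sum_{y\in X}\varphi(x^\top y)=\varphi(1)=\Phi(c_0).
\]
Since $C$ is $t$-balanced, $\sum_{c\in C}\Phi(c)=N\Phi(0)$. So $\Phi$ vanishes at the other $N-1$ points of $C$, which therefore lie on $S$. Now apply (X1).
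\end{proof}

\subsection{Deformations and Darkest Points}\label{subsec:deform}

An infinitesimal deformation of $X$ is a vector field $\eta:X\to\R^n$. It changes the $k$-th harmonic moment of $X$ by the polynomial $D_k\eta\in\cH_k$ defined through
\[
\langle D_k\eta,Y\rangle=\sum_{x\in X}\eta(x)^\top\nabla Y(x)\qquad(Y\in\cH_k).
\]
We write $\|\eta\|_X^2=\sum_{x\in X}|\eta(x)|^2$. We call $\eta$ \emph{trivial} if $\eta(x)=\lambda x+\Omega x$ with $\lambda\in\R$ and a skew-symmetric matrix $\Omega$.

For $n\ge3$ we need the classical decomposition into vector spherical harmonics (cf.\ \cite{SW}). The fields with components in $\cH_j$ form the sum $\cA_j\oplus\cB_j\oplus\cC_j$, orthogonal in $L^2(S;\R^n)$, where
\begin{gather*}
\cA_j=\{\nabla Y:Y\in\cH_{j+1}\},\qquad
\cB_j=\{\xi\in(\cH_j)^n:x^\top\xi=0,\ \operatorname{div}\xi=0\},\\
\cC_j=\{|x|^2\nabla W-(2j+n-4)Wx:W\in\cH_{j-1}\}.
\end{gather*}
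Here $\cB_0=\cC_0=0$, we put $\cA_{-1}=0$, and $\cB_1\oplus\cC_1$ consists of the trivial fields. The nonzero spaces among these are absolutely irreducible $O(n)$-modules, and the only isomorphisms between different ones are $\cC_j\cong\cH_{j-1}\cong\cA_{j-2}$.

The next two lemmas determine the first moment that a given deformation changes.

\begin{lemma}\label{lem:span}
Let $n\ge3$ and $D_1\eta=\dots=D_{d+1}\eta=0$. Then $\eta=\xi_1+\dots+\xi_m$ on $X$, with $\xi_j\in\cB_j\oplus\cC_j$.
\end{lemma}
\begin{proof}
We claim that $\eta$ extends to a polynomial field $\tilde\eta$ of degree at most $m$ which is orthogonal to $\cA_{d+1}$. If $t$ is even, this follows from (T2). If $t$ is odd, split $\eta$ into its even and odd parts. The part of parity $(-1)^d$ is again covered by (T2). The other part $\eta'$ satisfies
\[
\eta'=(x^\top\eta')\,x+(\eta'x^\top-x\eta'^\top)\,x\qquad\text{on }X.
\]
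The scalar and the skew-symmetric matrix in this formula have parity $(-1)^d$, so they extend to a scalar and a skew-symmetric polynomial of degree at most $d$. The resulting field has degree at most $d+1=m$. It is orthogonal to $\nabla Y$ for $Y\in\cH_{d+2}$, because $x^\top\nabla Y$ and $(x_k\partial_l-x_l\partial_k)Y$ lie in $\cH_{d+2}$. This proves the claim.

On $S$ we can thus write $\tilde\eta=\psi+\xi_1+\dots+\xi_m$ with $\psi\in\cA_0\oplus\dots\oplus\cA_d$. The polynomial $\tilde\eta^\top\psi$ has degree at most $t$. So the hypothesis gives $0=\sum_{x\in X}\eta(x)^\top\psi(x)=N\int_S|\psi|^2$.
\end{proof}

\begin{lemma}\label{lem:first}
Let $n\ge3$, $1\le j\le m$, $\xi\in\cB_j\oplus\cC_j$ and $k=t+2-j$. Then $D_l\xi=0$ for $l<k$, and
\begin{equation}\label{eq:DQ}
\langle D_k\xi,Y\rangle=\langle Q,\xi^\top\nabla Y\rangle\qquad(Y\in\cH_k).
\end{equation}
Moreover, $D_k\xi\ne0$ unless $\xi$ vanishes on $X$.
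\end{lemma}
\begin{proof}
For $Y\in\cH_l$ the polynomial $\xi^\top\nabla Y$ has degree $j+l-1$, and it has mean zero because $\xi\perp\cA_{l-1}$. The first two claims follow from \eqref{eq:quadrature}.

Next we show that $D_k$ does not vanish identically on $\cB_j$ or on $\cC_j$. As $\xi$ runs through one of these spaces and $Y$ through $\cH_k$, the components of $\xi^\top\nabla Y$ in $\cH_{t+1}$ span an $O(n)$-invariant subspace. Since $\cH_{t+1}$ is irreducible and $Q\ne0$, it suffices by \eqref{eq:DQ} to show that this subspace is nonzero. We may use complex coefficients. Put $\zeta=x_1+\ii x_2$, so that $\nabla\zeta^\top\nabla\zeta=0$. For $\cB_j$, the field $\xi=\zeta^{j-1}(\zeta\nabla x_3-x_3\nabla\zeta)$ and $Y=x_3\zeta^{k-1}$ give $\xi^\top\nabla Y=\zeta^{t+1}$. For $\cC_j$, the choice $W=\zeta^{j-1}$ and $Y=\zeta^k$ gives $-(2j+n-4)k\,\zeta^{t+1}$.

The last claim will now follow if we find constants $\lambda,\mu$ with
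\begin{equation}\label{eq:norm}
\langle D_k(\beta+\gamma),D_k(\beta+\gamma)\rangle=\lambda\|\beta\|_X^2+\mu\|\gamma\|_X^2\qquad(\beta\in\cB_j,\ \gamma\in\cC_j),
\end{equation}
since these must be positive by the previous paragraph. For $\xi=\beta+\gamma$ the left side equals $\sum_{x\in X}\xi(x)^\top T\xi(x)$, where
\[
T\xi(x)=\sum_{y\in X}\nabla_x\big(\xi(y)^\top\nabla_yK_k(x,y)\big).
\]
The kernel $K_k$ is a polynomial in $x^\top y$ and $|x|^2|y|^2$. For $x,y\in S$ the summand is therefore a combination of
\[
\xi(y),\quad (x^\top\xi(y))\,x,\quad (x^\top\xi(y))\,y,\quad (y^\top\xi(y))\,x,\quad (y^\top\xi(y))\,y,
\]
with coefficients depending only on $x^\top y$. On $S$ the function $y^\top\xi(y)$ belongs to $\cH_{j-1}$. So all five expressions have degree at most $j+1\le m+1$ in $y$.

By (T3), the sum over the points $y\in X$ with $x^\top y=\alpha_l$ may thus be replaced by the mean over the corresponding subsphere, multiplied by the number of these points. This number does not depend on $x\in X$. We keep the terms $y=\pm x$ as they are. The resulting formula makes sense for all $x\in S$, and it defines an operator on vector fields which commutes with $O(n)$. By Schur's lemma there are constants $\lambda,\mu$ such that, on $X$,
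\[
T\xi=\lambda\beta+\mu\gamma+\psi\qquad\text{with }\psi\in\cA_{j-2}.
\]
On $S$, the products $\beta^\top\gamma=\beta^\top\nabla W$, $\beta^\top\psi$ and $\gamma^\top\psi$ have degree at most $2j-2\le t$ and mean zero. Hence they sum to zero over $X$, which proves \eqref{eq:norm}.
\end{proof}

The potential of a deformed configuration will only be accessible through its values and slopes on $Z$, where each moment is masked by the much larger contributions of the lower ones. This motivates the following notion.

\begin{definition}
A \emph{test of order $k$} is a linear functional $\Lambda$ on $C^1(S)$ which depends only on $F(p)$ and $\nabla_SF(p)$ for $p\in Z$, and which vanishes on all polynomials of degree less than $k$.
\end{definition}

\begin{proposition}\label{prop:tests}
Suppose that $\Lambda(D_k\eta)=0$ for all $1\le k\le t$ and all tests $\Lambda$ of order $k$. Then $\eta$ is trivial.
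\end{proposition}
\begin{proof}
Let first $n=2$, with $X$ the set of $N$-th roots of unity. A trigonometric polynomial of degree at most $t=N-1$ is determined by its values and derivatives at the $N$ points of $Z$. For $Y\in\cH_k$, the functional $\langle\cdot,Y\rangle$ on these polynomials therefore extends to a test of order $k$. Hence $D_k\eta=0$, which in complex notation reads $\sum_x\eta(x)x^{k-1}=0$, for $1\le k\le N-1$. By discrete Fourier inversion, $\eta(x)$ is a fixed complex multiple of $x$.

Now let $n\ge3$. For $1\le k\le d+1$ put $Y=D_k\eta$ and
\[
\Lambda(F)=\avg_{p\in Z}\big(\nabla_SF(p)+(k-1)F(p)\,p\big)^\top\nabla Y(p).
\]
For $F\in\cH_l$ we have $\nabla_SF=\nabla F-lFp$, so the averaged function is $\nabla F^\top\nabla Y+k(k-1-l)FY$. For $l<k$ it has degree at most $2k-2\le t$ and mean zero. Thus $\Lambda$ is a test of order $k$, and
\[
0=\Lambda(Y)=\avg_Z\big(|\nabla Y|^2-kY^2\big).
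\]
For $k=1$ the right side equals $(1-1/n)|\nabla Y|^2$. For $k\ge2$ it is at least $(1-1/k)\int_S|\nabla Y|^2$, because $k^2Y^2\le|\nabla Y|^2$ on $S$ and $|\nabla Y|^2$ has degree at most $t$. Hence $Y=0$.

By Lemma \ref{lem:span} we can write $\eta=\xi_1+\dots+\xi_m$ on $X$. Suppose that $\eta$ is not trivial, and let $j\ge2$ be the largest index for which $\xi_j$ does not vanish on $X$. Put $k=t+2-j\le t$. By Lemma \ref{lem:first}, $Y=D_k\eta=D_k\xi_j$ is nonzero. Write $q=j-1\ge1$ and
\[
\xi_j=\beta+|x|^2\nabla W-(2q+n-2)Wx,\qquad\beta\in\cB_j,\ W\in\cH_q,
\]
and define
\[
\Lambda(F)=\avg_Z\Big(\beta^\top\nabla_SF+\kappa\big(\nabla_SW^\top\nabla_SF-q(q+n-2)WF\big)\Big),\qquad\kappa=\frac{k(2q+n-2)}{q(k+q+n-2)}.
\]
For $F\in\cH_l$ the averaged function has mean zero, by $\beta\perp\cA_{l-1}$ and Green's formula. On $S$ it equals
\[
\beta^\top\nabla F+\kappa\nabla W^\top\nabla F-\kappa q(l+q+n-2)WF,
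\]
a polynomial of degree at most $q+l$. Since $q+k=t+1$, it follows that $\Lambda$ is a test of order $k$. For $l=k$ the choice of $\kappa$ makes this polynomial agree on $S$ with $\xi_j^\top\nabla F$, up to a polynomial of degree $t-1$. So \eqref{eq:quadrature} and \eqref{eq:DQ} give
\[
\Lambda(Y)=\theta\langle Q,\xi_j^\top\nabla Y\rangle=\theta\langle Y,Y\rangle\ne0,
\]
which contradicts the hypothesis.
\end{proof}

\subsection{Optimality Results}\label{subsec:optimal}

We can now show that, close to the origin, the comparison \eqref{eq:beats} is satisfied only by copies of $X$.

\begin{proposition}\label{prop:rigid}
Let $X$ be a design from Table \ref{tab:designs}, and let $f_i$, $C_i$ and $\rho_i$ be as in Lemma \ref{lem:limit}. Then for all large $i$ we have $C_i=\rho_iR_iX$ with $R_i\in O(n)$.
\end{proposition}
\begin{proof}
Suppose that this fails along a subsequence. By Lemmas \ref{lem:limit} and \ref{lem:maximum}, after passing to a further subsequence and applying an orthogonal map, we have $C=\{c_x:x\in X\}$ with $c_x/\rho\to x$. Choose $r>0$ and $R\in O(n)$ minimizing $\sum_x|c_x-rRx|^2$. Then $r/\rho\to1$, and we replace $\rho$ by $r$ and $C$ by $R^{-1}C$. Now
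\[
c_x=\rho\,(x+\eta(x)),\qquad 0<\delta=\|\eta\|_X\to0,
\]
and by minimality $\eta$ is orthogonal on $X$ to all trivial fields. Put $M=P_S(C)$.

We first bound the potential on $Z$. Let $V(c)=\avg_{p\in Z}f(|p-c|)$. This function is $G$-invariant, so for $x\in X$ and $r=|c_x|$ we get from (X2) and \eqref{eq:beats} that
\[
NV(rx)=\avg_{p\in Z}U(p,rX)=P_S(rX)\le M.
\]
By (X3), the restriction of $V$ to the sphere of radius $r$ has a critical point at $rx$. Since $Z$ is a $t$-design, $V(c)=h_0(|c|^2)+\avg_{p\in Z}E(c,p)$. Thus \eqref{eq:remainder} gives $V(c_x)=V(rx)+O(\rho^{t+1}\delta^2)$. Summing over $x$ yields
\[
\avg_{p\in Z}U(p,C)=\sum_{x\in X}V(c_x)\le M+O(\rho^{t+1}\delta^2).
\]
The function $F=U(\cdot,C)-M$ is nonnegative on $S$, and so $F=O(\rho^{t+1}\delta^2)$ on $Z$.

By Lemma \ref{lem:limit} the second derivatives of $F$ are $O(\rho^{t+1})$. Glaeser's elementary inequality $(F')^2\le2F\sup|F''|$ for nonnegative functions, applied along great circles, gives $\nabla_SF=O(\rho^{t+1}\delta)$ on $Z$. The potential $U(\cdot,\rho X)$ is constant on $Z$ and has vanishing tangential gradient there. Hence every test $\Lambda$ of order $k\ge1$ satisfies
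\begin{equation}\label{eq:small}
\Lambda\big(U(\cdot,C)-U(\cdot,\rho X)\big)=O(\rho^{t+1}\delta).
\end{equation}

On the other hand, the polynomials $F_l$ in \eqref{eq:U} vanish for $\eta=0$, and Taylor's formula gives $F_l=h_l(0)D_l\eta+O(\delta^2+\rho^2\delta)$. By \eqref{eq:remainder}, the remainders for $C$ and $\rho X$ differ by $O(\rho^{t+1}\delta)$ in $C^1(S)$. For $k\le t$ the left side of \eqref{eq:small} is therefore
\[
\rho^k\big(h_k(0)\Lambda(D_k\eta)+O(\delta^2+\rho\delta)\big).
\]
It follows that $\Lambda(D_k\eta)=o(\delta)$. So any accumulation point of $\eta/\delta$ is trivial by Proposition \ref{prop:tests}. But it has norm one and is orthogonal to the trivial fields, which is impossible.
\end{proof}

This brings us to the main theorem.

\begin{theorem}\label{thm:main}
Let $X$ be a design from Table \ref{tab:designs}, let $N=|X|$, and let $A$ be the unit ball or the unit sphere. There is an $\eps>0$ such that for each of the potentials
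\[
f(x)=x^{-s},\quad n-2<s<n-2+\eps,\qquad\text{and}\qquad f(x)=e^{-ax^2},\quad \frac n2<a<\frac n2+\eps,
\]
every optimal configuration for \eqref{eq:problem} has the form $\rho RX$ with $\rho>0$ and $R\in O(n)$.

More generally, let $f_i\to f$ be admissible, and suppose that only the collapsed configuration is optimal for $f$. Then for all large $i$ every optimal configuration for $f_i$ has the form $\rho RX$ with $\rho\ge0$.
\end{theorem}
\begin{proof}
Suppose that infinitely many $f_i$ have an optimal configuration which is not of this form. These configurations are not collapsed, they converge to the origin by Proposition \ref{prop:threshold}(2), and they eventually satisfy \eqref{eq:beats}. This contradicts Proposition \ref{prop:rigid}. The statement on Riesz potentials and Gaussians follows with Proposition \ref{prop:threshold}(1).
\end{proof}

In the range of the theorem, only a maximization over the radius remains. For example, for the $E_8$ roots $z$ is the direction of a lattice vector of squared length $4$. For $N=240$ and $4<a<4+\eps$, the unit ball in $\R^8$ thus has
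\[
\mathcal P_f(B)=\max_{0\le r\le1/3}e^{-a(1+r^2)}\big(84+128\cosh(ar/\sqrt2)+28\cosh(\sqrt2\,ar)\big).
\]

Since \eqref{eq:beats} only involves radii that occur in $C$, we can also treat the constrained problem on the sphere.

\begin{corollary}\label{cor:sphere}
For each design $X$ in Table \ref{tab:designs} there is an $a_0>0$ with the following property. For $f(x)=e^{-ax^2}$ with $0<a<a_0$, every configuration $C\subset S$ of $|X|$ points satisfies $P_S(C)\le P_S(X)$, with equality only if $C$ is congruent to $X$.
\end{corollary}
\begin{proof}
For $p,c\in S$ we have $e^{-a|p-c|^2}=e^{(1-a)^2}e^{-|p-ac|^2}$. If $P_S(C)\ge P_S(X)$, then $aC$ therefore satisfies \eqref{eq:beats} for the fixed potential $e^{-x^2}$. A sequence of counterexamples with $a\to0$ would contradict Proposition \ref{prop:rigid}.
\end{proof}

\section{Results far from the thresholds}\label{sec:far}

For two families in Table \ref{tab:designs} we can go much further. We begin with the simplex, for which the constrained problem on $S$ was solved by Borodachov \cite{Bsimplex}. Like him, we work with the barycentric coordinates of the origin. The new difficulty is that the lamps may have different norms.

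\begin{theorem}\label{thm:simplex}
Let $N=n+1$, let $f(x)=g(x^2)$ be admissible, and let $A$ be the unit ball or the unit sphere. Then
\[
\mathcal P_f(A)=\max_{0\le r\le1/n}M(r),\qquad M(r)=n\,g\Big(1+r^2-\frac{2r}n\Big)+g\big((1+r)^2\big).
\]
The optimal configurations are exactly the centred regular simplices whose circumradius attains this maximum, where $r=0$ stands for the collapsed configuration.
\end{theorem}
\begin{proof}
Let $X$ be the regular simplex and $r\le1/n$. By (X2), $P_S(rX)=M(r)$. For $|p|\le r$, Jensen's inequality gives
\[
U(p,rX)\ge(n+1)\,g(|p|^2+r^2)\ge(n+1)\,g(1-n^{-2})\ge M(r).
\]
With Lemma \ref{lem:boundary} we get $P_B(rX)=M(r)$. An optimal configuration $C=\{c_0,\dots,c_n\}$ thus satisfies $P_S(C)\ge M^*$, where $M^*\ge M(0)=(n+1)g(1)$ is the maximum in the statement. It remains to show that $C$ is a centred regular simplex of circumradius at most $1/n$.

If the origin is not an interior point of $\conv C$, some $p\in S$ has $c_j^\top p\le0$ for all $j$. Then $M^*\le\sum_jg(1+|c_j|^2)$, so $C$ is collapsed. Otherwise $C$ is affinely independent, and $\sum_j\lambda_jc_j=0$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. Put
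\[
\sigma^2=\sum_j\lambda_j|c_j|^2,\qquad\ell_j(q)=1+|c_j|^2-2c_j^\top q,\qquad\Delta(r)=\frac{2r}n-r^2.
\]
On $S$ we have $\ell_j(q)=|q-c_j|^2$. The affine map $(\ell_0,\dots,\ell_n)$ is a bijection from $\R^n$ onto the hyperplane $\sum_j\lambda_j\ell_j=1+\sigma^2$. The function $\Delta$ increases strictly on $[0,1/n]$ from $0$ to $n^{-2}$.

For each $i$ let $y_i$ be the positive solution of
\begin{equation}\label{eq:y}
\sigma^2=y^2+\frac{2y}n\big((n+1)\lambda_i-1\big),
\end{equation}
and let $r_i=\min(y_i,1/n)$. Define $q_i\in\R^n$ by
\[
\ell_j(q_i)=1-\Delta(r_i)\quad(j\ne i),\qquad\ell_i(q_i)=1-\Delta(r_i)+\frac{\sigma^2+\Delta(r_i)}{\lambda_i}.
\]
By \eqref{eq:y} we have $\ell_i(q_i)\ge(1+r_i)^2$, with equality exactly if $r_i=y_i$. So the convex function $\sum_jg(\ell_j(q))$ is at most $M(r_i)\le M^*$ at $q_i$, and it is smaller than $M^*$ at the origin. If $|q_i|>1$, it would be smaller than $M^*$ at $q_i/|q_i|\in S$. Hence $|q_i|\le1$ and
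\begin{equation}\label{eq:ci}
(1+r_i)^2\le\ell_i(q_i)\le(1+|c_i|)^2.
\end{equation}

Let $\kappa=\Delta(\min(\sigma,1/n))$. We claim that for all $i$
\begin{equation}\label{eq:claim}
(n+1)\lambda_i(|c_i|^2+\kappa)\ge\sigma^2+\kappa.
\end{equation}
If $y_i\le1/n$, this follows from $|c_i|\ge y_i$, since by \eqref{eq:y} and the monotonicity of $\Delta$
\[
(n+1)\lambda_i(y_i^2+\kappa)-(\sigma^2+\kappa)=\frac n{2y_i}(\sigma^2-y_i^2)(\kappa-\Delta(y_i))\ge0.
\]
In this case equality in \eqref{eq:claim} forces $|c_i|=y_i=\min(\sigma,1/n)$. If $y_i>1/n$, then \eqref{eq:ci} gives $|c_i|>1/n$ and
\[
\frac{\sigma^2+n^{-2}}{\lambda_i}\le|c_i|^2+2|c_i|+n^{-2}<(n+1)(|c_i|^2+n^{-2}).
\]
Either $\kappa=n^{-2}$, or else $\kappa<n^{-2}$ and $\sigma<|c_i|$. In both cases
\[
\frac{\sigma^2+n^{-2}}{|c_i|^2+n^{-2}}\ge\frac{\sigma^2+\kappa}{|c_i|^2+\kappa},
\]
so \eqref{eq:claim} holds strictly.

Summed over $i$, both sides of \eqref{eq:claim} give $(n+1)(\sigma^2+\kappa)$. So equality holds for every $i$. All $|c_i|=y_i$ are then equal, and their common value is $\sigma\le1/n$. Equality in \eqref{eq:ci} yields $q_i=-c_i/\sigma$. Finally, $\ell_j(q_i)=1-\Delta(\sigma)$ becomes $c_i^\top c_j=-\sigma^2/n$ for $j\ne i$.
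\end{proof}

For polygons, a large number of points can take the place of a small radius. The proof uses Fourier coefficients first to localize the configuration and then to analyse it locally, a strategy that Faulhuber and Steinerberger \cite{FS} applied to periodic configurations on the line. Recall that the case $a\le1$ is covered by Proposition \ref{prop:threshold}.

\begin{theorem}\label{thm:disc}
Let $n=2$ and $f(x)=e^{-ax^2}$. Suppose that $A$ is the unit disc and $1<a\le2$, or that $A$ is the unit circle and $a>1$. Then for all $N\ge N_0(a)$ every optimal configuration is a centred regular $N$-gon.
\end{theorem}
\begin{proof}
We use complex notation and the modified Bessel functions $I_k$. We have
\[
f(|e^{\ii\vartheta}-re^{\ii\phi}|)=\sum_{k\in\Z}u_k(r)e^{\ii k(\vartheta-\phi)},\qquad u_k(r)=e^{-a(1+r^2)}I_{|k|}(2ar).
\]
By the product formula for $I_0$, the function $w\mapsto\log I_0(\sqrt w)$ has negative second derivative. Since $a>1$, it follows that $u_0$ has a unique maximum on $[0,\infty)$, at a point $r_*>0$ with $u_0''(r_*)<0$. It satisfies $r_*=(I_1/I_0)(2ar_*)$. At $v=2ar_*$ we get $0<(\log I_0)''(v)=1-r_*/v-r_*^2$, so $r_*^2<1-1/(2a)$. Let $X$ and $Z$ be the sets of $N$-th roots of $1$ and of $-1$.

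Suppose that $a\le2$, so that $2ar_*<\sqrt3\,a$. The convex function $\log I_0(\sqrt3\,a)-a$ vanishes at $a=0$. It is negative at $a=2$, since $I_0(2\sqrt3)=\sum_j3^j/j!^2<7.2<e^2$. Hence $I_0(2ar)<e^a$ for $r$ near $r_*$. As $N\to\infty$, the function $U(p,rX)/N$ converges uniformly to $e^{-a(r^2+|p|^2)}I_0(2ar|p|)$. This limit is log-concave in $|p|^2$, and we just saw that it is larger at the origin than on $S$. On $rB$ it thus exceeds its value on $S$ by a fixed margin. With Lemma \ref{lem:boundary} we get $P_B(rX)=P_S(rX)$ for large $N$.

In both cases of the theorem, an optimal $C$ therefore satisfies, for all $r$ in a fixed neighbourhood of $r_*$,
\begin{equation}\label{eq:V}
P_S(C)\ge P_S(rX)=NV(r),\qquad V(re^{\ii\phi})=\avg_{p\in Z}f(|p-re^{\ii\phi}|)=\sum_{j\in\Z}(-1)^ju_{jN}(r)e^{\ii jN\phi}.
\end{equation}

We write $\omega$ for any quantity that decays faster than every power of $N$, uniformly in all indices. Put $\tau=a^N/N!$ and $b_k=(ar_*)^k/k!$. On $[0,1]$, the function $u_k$ and its first two derivatives are $O(k^2a^k/k!)$ for $k\ge1$. For $|r-r_*|\le1/N$ and $1\le k\le N$ we have $u_k\asymp b_k$ and $u_k'=O(kb_k)$. For $1\le k\le N/2$ we have $\tau=\omega b_k$ and $b_{N-k}=O(b_k)$.

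By \eqref{eq:V}, $P_S(C)\ge Nu_0(r_*)-O(N^3\tau)$. The nonnegative function $U(\cdot,C)-P_S(C)$ thus has mean $\sum_cu_0(|c|)-P_S(C)=O(N^3\tau)$, which also bounds its Fourier coefficients. It follows that $|c|=r_*+\omega$ for all $c\in C$, and then that $\sum_c(c/|c|)^k=\omega$ for $1\le k\le N/2$. By Newton's identities, the elementary symmetric functions $e_k$ of the numbers $c/|c|$ are $\omega$ for these $k$. As $|e_{N-k}|=|e_k|$, the same holds for all $1\le k<N$. By Rouch\'e's theorem we can, after a rotation, write
\[
c_x=r_xe^{\ii\phi_x}x\quad(x\in X),\qquad\sum_x\phi_x=0,\qquad\delta^2=\sum_x(r_x-\bar r)^2+\sum_x\phi_x^2=\omega,
\]
where $\bar r$ is the mean of the $r_x$.

By \eqref{eq:V} the difference $F=U(\cdot,C)-U(\cdot,\bar rX)$ is nonnegative on $Z$. We have $V(c_x)=V(r_x)+O(N^4\tau\phi_x^2)$. Moreover $V''(r)\le-2\kappa<0$ near $r_*$, with $\kappa$ independent of $N$. Hence
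\[
0\le\avg_ZF=\sum_xV(c_x)-NV(\bar r)\le-\kappa\sum_x(r_x-\bar r)^2+O(N^4\tau\delta^2).
\]
This gives $r_x-\bar r=\omega\delta$, and $F=O(N^5\tau\delta^2)$ on $Z$.

Finally, let $1\le k\le N/2$. Then $\avg_{p\in Z}F(p)p^{-k}=\sum_j(-1)^j\hat F(k+jN)$, where
\[
\hat F(l)=\sum_x\big(u_l(r_x)e^{-\ii l\phi_x}-u_l(\bar r)\big)x^{-l}.
\]
The terms with $j\ne0,-1$ contribute $O(N^4\tau\delta)$. Linearizing the other two, we obtain
\[
\big(k\,u_k(\bar r)+(N-k)\,u_{N-k}(\bar r)\big)\sum_x\phi_xx^{-k}=\omega b_k\delta.
\]
So $\sum_x\phi_xx^{-k}=\omega\delta$ for these $k$. The $\phi_x$ are real and sum to zero, hence $\phi_x=\omega\delta$ for all $x$. Altogether $\delta=\omega\delta$, and so $\delta=0$ for large $N$.
\end{proof}

\section{Outlook}

Theorem \ref{thm:main} and Corollary \ref{cor:sphere} rest on compactness, and it would be valuable to have explicit ranges. On the ball some restriction is unavoidable in general. Seven discs of radius $1/2$ cover the unit disc, whereas discs of that radius around the vertices of a centred regular polygon never do. For $N\ge7$ and large $a$, regular polygons are therefore not optimal on the disc. On the circle we see no such obstacle, and we expect that a regular polygon, possibly collapsed, is optimal for all $N$ and all admissible potentials. We have proved this for all potentials only when $N=3$.

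It is also natural to ask about designs that are not tight. The $600$-cell is the first candidate. It satisfies (X3) with $t=11$, but Lemmas \ref{lem:maximum}, \ref{lem:span} and \ref{lem:first} use tightness and would need substitutes. For general $N$, Theorem \ref{thm:designs} leaves open which designs of maximal strength occur as limits.

\end{document}
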